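\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\sr}{\mathrm{sr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\bf\Large On Principal Component Regression: Optimal Stochastic\\[.2cm]
Complexity and Shifted Linear Systems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine, up to logarithmic factors, the stochastic complexity of principal component projection, the computational core of principal component regression. Let $\Sigma$ be an average of $n$ positive semidefinite matrices of norm at most $\ell$. Projecting a vector onto the eigenspaces of $\Sigma$ above a threshold $\lambda$, with relative resolution $\gamma$, takes $\widetilde\Theta(n+\sqrt{n\ell/\lambda}/\gamma)$ products with individual summands. The upper bound improves simultaneously on the incomparable guarantees of Allen-Zhu and Li and of Jin and Sidford. The lower bound holds for all randomized algorithms. More generally, a linear system in $\Sigma-zI$ has complexity $\widetilde\Theta(n+\sqrt{n\ell}/\Im\sqrt z)$ for every shift $z\in\C\setminus[0,\infty)$ with $|z|\le \ell/4$. The lower bounds follow from a direct-sum theorem for general matrix functions: on a sum of $n$ Gaussian matrices, $q$ adaptive queries are no more useful than a polynomial of degree about $2q/n$. As applications, we obtain a principal component regression algorithm whose running time is polylogarithmic in both the condition number and the accuracy, and tight lower bounds for three classes of quadratic finite-sum problems.
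\end{abstract}

\section{Introduction}

Principal component regression (PCR) is among the oldest ways of regularizing a linear model. The response is regressed only on the directions in which the covariance matrix $\Sigma$ has an eigenvalue above a threshold $\lambda$. The main computational task is principal component projection (PCP), which asks for the projection of a given vector onto the span of those directions. The textbook solution computes the leading eigenvectors, and its cost grows with their number.

The smooth counterpart of PCR, ridge regression, needs no eigenvectors. Suppose that $\Sigma$ is an average of $n$ positive semidefinite matrices of norm at most $\ell$. Accelerated variance-reduced methods then solve the ridge problem with $\Ot(n+\sqrt{n\ell/\lambda})$ products with individual summands~\cite{FGKS,LMH}. Frostig et al.~\cite{FMMS} showed that PCP and PCR can also avoid eigenvectors, provided that eigenvalues within a factor $1\pm\gamma$ of the threshold may be partially retained.

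Two incomparable guarantees have come out of this line of work. Let $\Sigma=A^\top A$, where the data matrix $A$ has $d$ columns, $\nnz$ non-zero entries and stable rank $\sr=\|A\|_F^2/\|A\|^2$, and let $\kappa=\|A\|^2/\lambda$. The running times of Allen-Zhu and Li~\cite{AL} and of Jin and Sidford~\cite{JS} are, respectively,
\begin{equation}\label{eq:prior}
\Ot\Big(\frac{\nnz}{\gamma}+\frac{\sqrt{\nnz\cdot d\cdot\sr\cdot\kappa}}{\gamma}\Big)
\qquad\text{and}\qquad
\Ot\Big(\nnz+\frac{\kappa\sqrt{\nnz\cdot d\cdot\sr}}{\gamma}\Big).
\end{equation}
The first makes $1/\gamma$ passes, however large the data set is. The second is nearly linear for large data sets, but its stochastic term is larger by a factor $\sqrt\kappa$. This leaves two questions. Can both losses be avoided at once? And can stochastic methods improve the dependence on $\gamma$ to $1/\sqrt\gamma$, which is the dependence achievable for the top eigenvector~\cite{GHJ}?

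We answer the first question positively and the second negatively, through three contributions. First, we solve linear systems in $\Sigma-zI$, for complex $z$, with $\Ot(n+\sqrt{n\ell}/\Im\sqrt z)$ stochastic products. This gives PCP and PCR in time
\begin{equation}\label{eq:new}
\Ot\Big(\nnz+\frac{\sqrt{\nnz\cdot d\cdot\sr\cdot\kappa}}{\gamma}\Big),
\end{equation}
and a preconditioned variant replaces $\sr\cdot\kappa$ by the effective dimension. Second, we prove a lower bound for applying a general function of a finite sum of matrices. It allows the algorithm to be randomized and adaptive, with unlimited memory and computation. Third, we use this bound to show that our query complexities for PCP and for shifted systems are optimal up to logarithms. The same argument gives tight lower bounds for ridge regression, for sums of non-convex quadratics, and for bilinear saddle-point problems.

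\paragraph{Technical overview:}
A rational approximation of the step function reduces PCP to polylogarithmically many systems in $\Sigma-zI$ with $|z|=\lambda$. The hard shifts lie close to the spectrum. Multiplying such a system by $\pm\ii$ turns stochastic approximation into a weakly damped rotation. That damping is the same in all directions, whereas the noise grows with $x^{\mathsf H}\Sigma x$, and this mismatch costs a power of $\kappa$. We use a slightly different phase, for which the Hermitian part of the drift is proportional to $\Sigma+|z|I$. The damping then absorbs the noise in every direction. A two-step outer recursion with complex coefficients handles shifts that are too close to the spectrum to be resolved in one pass.

For the lower bound, each summand is an independent Gaussian matrix. A Schur complement computation expresses the squared error in approximating a matrix function as an average over the summands. Each term is the error for a simpler function, whose Chebyshev expansion is shifted down by one degree. It is at least the error that the algorithm had when it last queried that summand. These last query times are distinct, so on average they lie at least about $n/2$ steps in the past. Each degree therefore costs about $n/2$ queries.

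\subsection{Related work}

The reduction of Frostig et al.~\cite{FMMS} uses $\Ot(\gamma^{-2})$ ridge regressions. This was improved to $\Ot(\gamma^{-1})$ by Chebyshev approximation~\cite{AL} and by the Lanczos method~\cite{MMS}. These reductions can be combined with sketched ridge solvers~\cite{DMY}, but they still make $1/\gamma$ passes. Direct sketching methods for PCR~\cite{MA} depend polynomially on the accuracy.

The closest work is that of Jin and Sidford~\cite{JS}. They introduced the combination of rational approximation with a variance-reduced solver for asymmetric systems, and we keep this outline. Our solver and its acceleration differ from theirs. One could also apply a saddle-point solver~\cite{PB,CJST} to the symmetric dilation of $A$. Its stochastic steps involve columns as well as rows, so the factor $d$ in~\eqref{eq:new} would become the sum of the two dimensions of $A$.

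Several ingredients of the upper bound are known. Restarting from an exact residual is the linear case of SVRG~\cite{JZ}. Mou et al.~\cite{MLWBJ} analyze averaged linear stochastic approximation when the drift may have purely imaginary eigenvalues. As in their analysis, our Lemma~\ref{lem:inner} uses the fact that a rotation increases the second moment only at second order in the step size. Our outer loop is a complex version of the accelerated proximal point method~\cite{FGKS,LMH}, and preconditioning by a larger imaginary shift is standard for the Helmholtz equation~\cite{EVO}. Our rational filter follows the construction of Newman~\cite{Newman}.

Finite-sum lower bounds are known for deterministic algorithms~\cite{AB}, oblivious algorithms~\cite{AS} and linear-span algorithms~\cite{LZ,ZG,HXZ}. Woodworth and Srebro~\cite{WS} treat all randomized algorithms, but their hard functions are not quadratic, so their bound does not apply to linear algebra. Unrestricted matrix--vector lower bounds are known for a single matrix~\cite{SER,BHSW,CDLLN}. We use the Gaussian conditioning argument from that literature. The new element is the factor $n$.

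\section{Background and problem formulation}

This section defines the three problems that we study and describes the two settings to which our results apply.

\subsection{Spectral projection and shifted systems}

Let $\Sigma\in\R^{d\times d}$ be positive semidefinite, and fix $\lambda>0$, $\gamma\in(0,\frac12]$ and $\eps\in(0,\frac12)$. For $M\succeq0$ we write $\|x\|_M^2=x^{\mathsf H}Mx$. A \emph{soft threshold} is a function $h:[0,\infty)\to[0,1]$ that equals zero on $[0,(1-\gamma)\lambda]$ and one on $[(1+\gamma)\lambda,\infty)$.

Given $v\in\R^d$, the \emph{PCP problem} asks for a vector $\hat x$ such that
\begin{equation}\label{eq:pcp}
\|\hat x-h(\Sigma)v\|\le\eps\|v\|\qquad\text{for some soft threshold }h.
\end{equation}
No eigengap is assumed. If $\Sigma$ has no eigenvalue within $\gamma\lambda$ of $\lambda$, then $h(\Sigma)$ is the exact projector.

Given $\Sigma=A^\top A$ and $A^\top y$, the \emph{PCR problem} asks for a vector $\hat x$ such that
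\begin{equation}\label{eq:pcr}
\|\hat x-\Sigma^\dagger h(\Sigma)A^\top y\|_{\Sigma+\lambda I}\le\eps\|y\|\qquad\text{for some soft threshold }h.
\end{equation}
The component of such an $\hat x$ on eigenvalues below $(1-\gamma)\lambda$ has norm at most $\eps\|y\|/\sqrt\lambda$. Its residual $\|A\hat x-y\|$ exceeds that of exact PCR at level $(1+\gamma)\lambda$ by at most $\eps\|y\|$. Up to normalization, these are the requirements in~\cite{AL,JS}.

Finally, given $z\in\C\setminus[0,\infty)$ and $b\in\C^d$, the \emph{shifted system} asks for a vector $\hat x$ with
\begin{equation}\label{eq:shift}
\|\hat x-x^*\|\le\eps\|x^*\|,\qquad\text{where } x^*=(\Sigma-zI)^{-1}b.
\end{equation}
We always write $\sqrt z=w=\sigma+\ii\Delta$ for the root with $\Delta>0$. Ridge regression is the case $z=-\lambda$, for which $\Delta=\sqrt\lambda$.

\subsection{Two motivating examples}

Our upper bounds require only the following form of access. Arithmetic is exact throughout.

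\begin{assumption}\label{ass:oracle}
At unit cost, we can multiply a vector by a fresh copy of a random symmetric matrix $\Sh$ with $\E\Sh=\Sigma$ and $\E\Sh^2\preceq\ell\,\Sigma$. At cost $n\ge1$, we can multiply a vector by $\Sigma$.
\end{assumption}

\noindent Since $\Sigma^2\preceq\E\Sh^2$, the assumption implies that $\Sigma\preceq\ell I$.

\begin{example}[Finite sums]\label{ex:sum}
Let $\Sigma=\frac1n\sum_{i=1}^n\Sigma_i$ with $0\preceq\Sigma_i\preceq\ell I$. A \emph{query} is a pair $(i,x)\in[n]\times\R^d$, and its answer is $\Sigma_ix$. This is the incremental gradient oracle for a least-squares problem split into $n$ batches. A uniformly chosen summand satisfies Assumption~\ref{ass:oracle}. \hfill$\clubsuit$
\end{example}

\begin{example}[Data matrices]\label{ex:data}
Let $\Sigma=A^\top A$, where $A$ has rows $a_i^\top$ and no zero row or column. Draw $i$ with probability $\|a_i\|^2/\|A\|_F^2$, and set $\Sh=\|A\|_F^2\,a_ia_i^\top/\|a_i\|^2$. Then $\E\Sh=\Sigma$ and $\E\Sh^2=\|A\|_F^2\Sigma$. Assumption~\ref{ass:oracle} holds with $\ell=\|A\|_F^2$ and $n=\nnz/d$, where one unit of cost is $O(d)$ arithmetic operations. \hfill$\clubsuit$
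\end{example}

\section{Main results and their consequences}

We first describe the algorithm and its guarantees, and then the matching lower bounds.

\subsection{Upper bounds}

The inner routine is stochastic approximation with a complex step size and a positive definite preconditioner $B$:
\begin{equation}\label{eq:inner}
x_{t+1}=x_t-\eta\,\frac{\ii\bar w}{|w|}\,B^{-1}\big((\Sh_t-w^2I)x_t-b\big),\qquad x_0=0.
\end{equation}
We average its iterates and restart it from the exact residual. Except in Section~\ref{sec:data}, the matrix $B$ is a multiple of the identity.

When $\Delta$ is small, we run this routine at an easier shift $w_0^2$, where $w_0=\sigma+\ii\Delta_0$ and $\Delta_0\ge\Delta$. With $\theta=w_0-w$ and $y_{-1}=y_0=0$, the outer loop is
\begin{equation}\label{eq:outer}
y_{k+1}\approx(\Sigma-w_0^2I)^{-1}\big(b-2\theta w_0\,y_k+\theta^2y_{k-1}\big).
\end{equation}

\begin{theorem}\label{thm:shift}
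Suppose that Assumption~\ref{ass:oracle} holds, and let $z\in\C\setminus[0,\infty)$ satisfy $|z|\le\ell$. With $\Delta_0=\max\{\Delta,\sqrt{\ell/n}\}$, the procedure~\eqref{eq:inner}--\eqref{eq:outer} returns a vector $\hat x$ with $\E\|\hat x-x^*\|^2\le\eps^2\|x^*\|^2$. It stores $O(1)$ vectors and has cost
\[
O\Big(\Big(n+\frac{\sqrt{n\ell}}{\Delta}\Big)\log^2\frac{n\ell}{\Delta^2\eps}\Big).
\]
\end{theorem}

A soft threshold can be built from a few shifts with $\Delta$ at least of order $\gamma\sqrt\lambda/\log(1/\eps)$. This leads to our main upper bound. Below, $\Ot$ hides factors polylogarithmic in $n$, $\ell/\lambda$, $1/\gamma$ and $1/\eps$.

\begin{theorem}\label{thm:pcp}
Suppose that Assumption~\ref{ass:oracle} holds and $\lambda\le\ell$. The problems~\eqref{eq:pcp} and~\eqref{eq:pcr} can be solved with probability at least $0.9$, storing $O(1)$ vectors, at cost
\[
\Ot\Big(n+\frac1\gamma\sqrt{\frac{n\ell}{\lambda}}\Big).
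\]
\end{theorem}

Up to logarithms, this is the cost of a single ridge regression with regularization $\gamma^2\lambda$.

\subsection{Lower bounds}

\subsubsection{A direct-sum theorem}

Let $W_1,\dots,W_m$ be independent $D\times D$ matrices from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance $1/D$. Then $W=m^{-1/2}\sum_iW_i$ is also a GOE matrix. An algorithm is given a fixed unit vector $v$, makes $q$ adaptive queries $(i,x)\mapsto W_ix$, and outputs a vector $y$. It may be randomized and may depend on $D$. We let $D\to\infty$ with $m$ and $q$ fixed, and write $o_P(1)$ for terms that tend to zero in probability.

Let $\mu$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are given by $U_k(2\cos\phi)=\sin((k+1)\phi)/\sin\phi$, and we set $\hat f_k=\int fU_k\,d\mu$. Call $f:\R\to\R$ \emph{regular} if it is bounded on a neighborhood of $[-2,2]$ and continuous outside a finite set. Finally, let $J_k$ be a sum of $k$ independent variables uniform on $\{1,\dots,m\}$, with $J_0=0$.

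\begin{theorem}\label{thm:sum}
For every regular $f$ and every algorithm that makes $q$ queries,
\begin{subequations}
\begin{align}
\|y-f(W)v\|^2&\ge\sum_{k\ge0}\hat f_k^2\,\Prob(J_k>q)-o_P(1),\label{eq:dist}\\
\langle y,f(W)v\rangle^2&\le\|y\|^2\Big(\sum_{k\ge0}\hat f_k^2\,\Prob(J_k\le q)+o_P(1)\Big).\label{eq:overlap}
\end{align}
\end{subequations}
\end{theorem}

For $m=1$, the sum in~\eqref{eq:dist} is the squared error of the best polynomial of degree $q$, so the bound is attained. For general $m$, the variable $J_k$ concentrates around $k(m+1)/2$. Thus the part of $f$ above degree roughly $2q/(m+1)$ cannot be recovered.

\subsubsection{Optimality of the upper bounds}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Fix the problem parameters and let $d$ be sufficiently large. Consider a randomized algorithm that makes at most $q$ queries and succeeds with probability at least $2/3$ on every instance of Example~\ref{ex:sum}.
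\begin{enumerate}
\item[(a)] For PCP with $\lambda\le\ell/4$ and $\eps\le c/n$, we have
\[
q\ge c\Big(n+\frac1\gamma\sqrt{\frac{n\ell}{\lambda}}\Big).
\]
If $\gamma\sqrt\lambda\le c\sqrt{\ell/n}$, the same bound holds for every $\eps\le c$.
\item[(b)] For the shifted system with $|z|\le\ell/4$ and $\eps\le c/n$, we have $q\ge c\,(n+\sqrt{n\ell}/\Delta)$. If $\Delta\le c\sqrt{\ell/n}$, then for every $\eps\le c$,
\[
q\ge c\,\frac{\sqrt{n\ell}}{\Delta}\log\frac1\eps .
\]
\end{enumerate}
\end{theorem}

\paragraph{Remarks:}
Theorems~\ref{thm:shift}, \ref{thm:pcp} and~\ref{thm:lower} determine the dimension-free query complexity of both problems up to logarithms. In particular, the shifts of equal difficulty lie on parabolas $\Im\sqrt z=\text{const}$ around the positive axis.

Some condition on the dimension is necessary, since $nd$ queries reveal the input. The hard summands must also have high rank, since one random query reveals a summand of rank one. Theorem~\ref{thm:lower} is therefore an oracle bound. It does not bound the running time of methods that inspect the entries of a data matrix.

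\section{Applications}

We now specialize the upper bounds to data matrices, and apply the direct-sum theorem to finite-sum optimization.

\subsection{Regression on a data matrix}\label{sec:data}

Let $d_\lambda=\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)$ be the effective dimension, which is at most $\min\{d,\sr\cdot\kappa\}$. Let $\omega>2$ be such that $k\times k$ matrices can be multiplied in time $O(k^\omega)$. Here $\Ot$ also hides logarithms of the dimensions of $A$.

\begin{corollary}\label{cor:data}
In the setting of Example~\ref{ex:data} with $\lambda\le\|A\|^2$, both PCP and PCR can be solved with probability at least $0.8$ in each of the following ways:
\begin{enumerate}
\item[(a)] in the time~\eqref{eq:new};
\item[(b)] in time $\Ot\big(Z+\sqrt{Zdk}/\gamma+dk^{\omega-1}\big)$, where $k=\lceil d_\lambda\rceil$ and $Z=\nnz+dk$.
\end{enumerate}
\end{corollary}

For example, take a dense $n\times d$ matrix with $\sr=O(1)$, $\kappa=\sqrt n$ and $\gamma=n^{-1/4}$. Both bounds in~\eqref{eq:prior} equal $\Ot(n^{5/4}d)$, whereas part (a) gives $\Ot(nd)$. Part (b) depends on $\kappa$ only through logarithms. It runs in nearly linear time for every spectrum and every threshold once $\nnz\ge d^2/\gamma^2+d^\omega$. The corollary is proved in Appendix~\ref{app:data}.

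\subsection{Quadratic finite-sum optimization}

Taking $z=-\lambda$ in Theorem~\ref{thm:lower}(b) shows that ridge regression needs $\Omega(\sqrt{n\ell/\lambda}\,\log(1/\eps))$ queries when $\ell/\lambda$ is a large enough multiple of $n$. The randomized lower bound of Woodworth and Srebro~\cite{WS} thus holds already for quadratics. Two further rates follow in the same way. In both, a query returns the value and gradient of one summand, and the goal is to find the solution to relative error $\eps$ with probability $2/3$.

\begin{corollary}\label{cor:opt}
There are universal constants $c,C>0$ such that the following holds for $\kappa\ge C\sqrt n$, $\eps\le c$ and all sufficiently large $d$. Let $H_1,\dots,H_n$ range over symmetric matrices with $\|H_i\|\le1$.
\begin{enumerate}
\item[(a)] Minimizing the average of the functions $\frac12x^\top H_ix-v^\top x$, under the promise $\frac1n\sum_iH_i\succeq I/\kappa$, requires $c\,n^{3/4}\sqrt\kappa\log(1/\eps)$ queries.
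\item[(b)] Finding the saddle point of the average of the functions $\frac1{2\kappa}(\|x\|^2-\|y\|^2)+y^\top H_ix-v^\top x$ requires $c\sqrt n\,\kappa\log(1/\eps)$ queries.
\end{enumerate}
\end{corollary}

Part (a) matches the upper bound of Allen-Zhu~\cite{KatX} for sums of non-convex functions, which arise in shift-and-invert PCA~\cite{GHJ}. Part (b) matches the upper bound of Alacaoglu and Malitsky~\cite{AM}; see also~\cite{PB}. The earlier lower bounds with these rates that we know of~\cite{ZG,HXZ} concern linear-span algorithms, and their summands are smooth only in mean square. The corollary is proved in Section~\ref{sec:proof-opt}.

\section{Proofs}

We prove the four theorems in order. Two auxiliary lemmas are deferred to the appendices.

\paragraph{Summary of notation:}
The letter $C$ denotes universal constants whose value may change. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. For a subspace $V$, we write $P_V$ for the orthogonal projector and $P_V^\perp=I-P_V$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$. A product with a complex vector counts as two real products.

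\subsection{Proof of Theorem~\ref{thm:shift}}

We analyze the two loops separately. The first lemma allows a general preconditioner, which is needed for Corollary~\ref{cor:data}.

\begin{lemma}\label{lem:inner}
Let $\Im w>0$, and set $s=\Im w/|w|$ and $N=\Sigma+|w|^2I$. Suppose that $\E\Sh=\Sigma$, that $B\preceq N\preceq LB$, and that
\[
\E\|(\Sh-\Sigma)x\|_{B^{-1}}^2\le L\|x\|_N^2\qquad\text{for all }x\in\C^d.
\]
Let $x^*=(\Sigma-w^2I)^{-1}b$ and $\delta\in(0,1)$. A vector $\hat x$ with $\E\|\hat x-x^*\|_N^2\le\delta^2\|x^*\|_N^2$ can be computed in $\lceil\log_2(1/\delta)\rceil$ rounds. Each round uses one product with $\Sigma$ and $\lceil128L/s^2\rceil$ steps of~\eqref{eq:inner}.
\end{lemma}

\begin{proof}
Let $\chi=\ii\bar w/|w|$ and $M=\chi(\Sigma-w^2I)$. We have $\Re\chi=s$ and $\Re(\chi w^2)=-s|w|^2$, so that
\[
\Re\,(e^{\mathsf H}Me)=s\|e\|_N^2\qquad\text{for all }e\in\C^d.
\]
Since $|t-w^2|\le t+|w|^2$ for $t\ge0$, we also have $\|Me\|_{B^{-1}}^2\le L\|Me\|_{N^{-1}}^2\le L\|e\|_N^2$.

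The error $e_t=x_t-x^*$ evolves as
\[
e_{t+1}=e_t-\eta B^{-1}\big(Me_t+\chi(\Sh_t-\Sigma)x_t\big).
\]
The last term has conditional mean zero. Using $\|x_t\|_N^2\le2\|e_t\|_N^2+2\|x^*\|_N^2$, we obtain
\[
\E\|e_{t+1}\|_B^2\le\E\|e_t\|_B^2-(2\eta s-3\eta^2L)\,\E\|e_t\|_N^2+2\eta^2L\|x^*\|_N^2 .
\]
Take $\eta=s/(16L)$, so that $2\eta s-3\eta^2L\ge\eta s$. Sum over $t<T$, and note that $\|e_0\|_B\le\|x^*\|_N$. By convexity, the average $\bar x=\frac1T\sum_{t<T}x_t$ satisfies
\[
\E\|\bar x-x^*\|_N^2\le\Big(\frac{1}{\eta sT}+\frac{2\eta L}{s}\Big)\|x^*\|_N^2\le\frac14\|x^*\|_N^2\qquad\text{for }T\ge128L/s^2 .
\]
Start from $\hat x=0$. In each round, apply this routine to the residual $b-(\Sigma-w^2I)\hat x$ and add the result to $\hat x$. The mean squared error drops by a factor of four per round.
\end{proof}

\begin{lemma}\label{lem:outer}
Let $\rho=\Delta/\Delta_0$, $N_0=\Sigma+|w_0|^2I$ and $\delta\le\rho^2/10$. Suppose that, conditionally on the past, each system in~\eqref{eq:outer} is solved with root-mean-square relative error $\delta$ in the $N_0$-norm. Then
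\[
\big(\E\|y_k-x^*\|_{N_0}^2\big)^{1/2}\le\Big((2k+1)(1-\rho)^k+\frac{10\,\delta}{\rho^3}\Big)\|x^*\|_{N_0}.
\]
\end{lemma}

\begin{proof}
Since $(w_0-\theta)^2=z$, the vector $x^*$ is a fixed point of the exact recursion. Define $R_\pm=\theta\,(w_0I\mp\Sigma^{1/2})^{-1}$, so that
\[
R_++R_-=2\theta w_0(w_0^2I-\Sigma)^{-1}\qquad\text{and}\qquad R_+R_-=\theta^2(w_0^2I-\Sigma)^{-1}.
\]
Let $\xi_k$ be the error made in the $k$-th solve. Then $e_k=y_k-x^*$ satisfies
\[
e_{k+1}=(R_++R_-)e_k-R_+R_-e_{k-1}+\xi_{k+1},\qquad e_{-1}=e_0=-x^*.
\]
With $G_j=\sum_{l=0}^jR_+^lR_-^{j-l}$ and $G_{-1}=0$, the solution is
\[
e_k=-(G_k-R_+R_-G_{k-1})x^*+\sum_{j=1}^kG_{k-j}\xi_j .
\]
The matrices $R_\pm$ are functions of $\Sigma$, so their operator norms with respect to $\|\cdot\|_{N_0}$ are at most $|\theta|/\Delta_0=1-\rho$. Hence $\|G_j\|\le(j+1)(1-\rho)^j$ and $\sum_j\|G_j\|\le\rho^{-2}$.

Normalize $\|x^*\|_{N_0}=1$, and measure random vectors in root-mean-square $N_0$-norm. The first term of $e_k$ has norm at most $(2k+1)(1-\rho)^k\le2/\rho$. Suppose inductively that $e_j$ has norm at most $3/\rho$ for all $j<k$. The exact solution of each of the first $k$ systems then has norm at most $1+9/\rho\le10/\rho$. Consequently $\xi_1,\dots,\xi_k$ have norm at most $10\delta/\rho$. This gives the stated bound at step $k$. That bound is at most $3/\rho$, which closes the induction.
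\end{proof}

To prove the theorem, apply Lemma~\ref{lem:inner} at $w_0$ with $B=|w_0|^2I$. By Assumption~\ref{ass:oracle}, we may take $L=1+\ell/|w_0|^2$. Since $\sigma^2\le\ell$ and $\Delta_0^2\ge\ell/n$,
\[
\frac{L}{s^2}=\frac{\sigma^2+\Delta_0^2+\ell}{\Delta_0^2}\le1+2n .
\]
One solve therefore costs $O(n\log(1/\delta))$.

The condition number of $N_0$ is at most $1+n$, so relative error $\eps'=\eps/\sqrt{1+n}$ in the $N_0$-norm suffices. Lemma~\ref{lem:outer} achieves it with $\delta=\rho^3\eps'/20$ and $O(\rho^{-1}\log(1/(\rho\eps')))$ solves. The theorem follows because $n/\rho=\max\{n,\sqrt{n\ell}/\Delta\}$.

\subsection{Proof of Theorem~\ref{thm:pcp}}

We need a rational filter whose poles keep their distance from the spectrum.

\begin{lemma}\label{lem:filter}
For each even $\nu\ge2$, there are a soft threshold $h$, an integer $R=O(\nu\log(1/\gamma))$, and complex numbers $z_j,\alpha_j$ for $j\in[R]$, with $|z_j|=\lambda$ and $\Im\sqrt{z_j}\ge\gamma\sqrt\lambda/(9\nu)$, such that for all $t>0$,
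\[
\Big|\frac{\alpha_j}{t-z_j}\Big|\le\frac{2}{t+\lambda}
\qquad\text{and}\qquad
\Big|\Re\sum_{j=1}^R\frac{\alpha_j}{t-z_j}-\frac{h(t)}{t}\Big|\le\frac{2\cdot3^{-\nu/2}}{t+\lambda}.
\]
\end{lemma}

\noindent Appendix~\ref{app:filter} contains the construction.

Choose $\nu=O(\log(1/\eps))$ so that $2\cdot3^{-\nu/2}\le\eps/2$, and let $N=\Sigma+\lambda I$. Take $b=\Sigma v$ for PCP and $b=A^\top y$ for PCR. In both cases $b$ lies in the range of $\Sigma$. Set $x_j=\alpha_j(\Sigma-z_jI)^{-1}b$.

For PCP, Lemma~\ref{lem:filter} gives
\[
\|x_j\|\le2\|v\|\qquad\text{and}\qquad\Big\|\Re\sum_jx_j-h(\Sigma)v\Big\|\le\frac\eps2\|v\| .
\]
For PCR, the lemma and the inequality $\|A^\top y\|_{N^{-1}}\le\|y\|$ give
\[
\|x_j\|_N\le2\|y\|\qquad\text{and}\qquad\Big\|\Re\sum_jx_j-\Sigma^\dagger h(\Sigma)A^\top y\Big\|_N\le\frac\eps2\|y\| .
\]
Compute the vectors $x_j$ one at a time by Theorem~\ref{thm:shift}, with accuracy $\eps/(20R\sqrt{1+\ell/\lambda})$, and output the real part of their sum. The total solver error has root mean square at most $\eps\|v\|/10$ for PCP, and at most $\eps\|y\|/10$ in the $N$-norm for PCR. Markov's inequality gives the success probability. The cost follows from the lower bound on $\Im\sqrt{z_j}$.

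\subsection{Proof of Theorem~\ref{thm:sum}}

We use two standard facts about the GOE~\cite{AGZ}: in probability, $\|W\|\to2$ and the empirical spectral distribution converges to $\mu$. By rotation invariance, it follows that for every regular $f$,
\begin{equation}\label{eq:iso}
\langle v,f(W)v\rangle=\int f\,d\mu+o_P(1).
\end{equation}

Let $(i_t,x_t)$ be the $t$-th query, and put $x_{q+1}=y$. Let $\mathcal F_t$ be generated by the random seed and the first $t$ answers. For $0\le t\le q$, define the $\mathcal F_t$-measurable subspaces
\begin{align*}
V_t&=\operatorname{span}\{v,\;x_1,\dots,x_{t+1},\;W_{i_1}x_1,\dots,W_{i_t}x_t\},\\
Q_{i,t}&=\operatorname{span}\{x_s:\ s\le t,\ i_s=i\}.
\end{align*}
Set $V_t=\{0\}$ for $t<0$. The quantity
\[
\delta_t(f)=\|P_{V_t}^\perp f(W)v\|^2
\]
is non-increasing in $t$. We will show that for all $t\le q$,
\begin{equation}\label{eq:claim}
\delta_t(f)\ge\sum_{k\ge0}\hat f_k^2\,\Prob(J_k>t)-o_P(1).
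\end{equation}
Since $y\in V_q$, the case $t=q$ gives~\eqref{eq:dist}. It also gives~\eqref{eq:overlap}, by the Cauchy--Schwarz inequality and the relation $\|f(W)v\|^2=\sum_k\hat f_k^2+o_P(1)$.

The first step is to describe the part of $W$ that has not been observed.

\begin{lemma}\label{lem:cond}
Fix $0\le t\le q$, and let $P=P_{V_t}$ and $\Gamma=\frac1m\sum_i(P-P_{Q_{i,t}})$. Conditionally on $\mathcal F_t$, the blocks $W^\perp=P^\perp WP^\perp$ and $X=P^\perp WP$ are independent. The first is a GOE matrix on $V_t^\perp$ with off-diagonal variance $1/D$. In an orthonormal basis of $V_t^\perp$, the second has independent $\mathcal N(0,\Gamma/D)$ rows.
\end{lemma}

\noindent The proof is in Appendix~\ref{app:cond}.

\subsubsection{An identity for the error}

For $r\in(0,\frac14)$, put $\zeta_r=r+1/r>4$ and
\[
f_r(x)=\frac{1}{r(\zeta_r-x)} .
\]
On $[-2,2]$, this is the generating function $\sum_kr^kU_k$. Let $\mathcal R$ be the linear span of the functions $f_r$. Let $\mathcal S$ be the shift operator with $\mathcal SU_0=0$ and $\mathcal SU_k=U_{k-1}$. Then $\mathcal Sf_r=rf_r$, so $\mathcal S$ maps $\mathcal R$ to itself. We claim that for $f\in\mathcal R$ and $0\le t\le q$,
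\begin{equation}\label{eq:identity}
\delta_t(f)=\frac1m\sum_{i=1}^m\big\|P_{Q_{i,t}}^\perp(\mathcal Sf)(W)v\big\|^2+o_P(1).
\end{equation}

We may assume that $\|W\|\le3$. Let $\psi_r=f_r(W)v$, a vector of bounded norm. Since $(\zeta_rI-W)\psi_r=v/r$ lies in $V_t$, applying $P^\perp$ yields
\[
P^\perp\psi_r=(\zeta_rI-W^\perp)^{-1}X\psi_r .
\]
Fix $r$ and $r'$, and let $F=(\zeta_rI-W^\perp)^{-1}(\zeta_{r'}I-W^\perp)^{-1}$, viewed as an operator on $V_t^\perp$. Then
\[
\langle\psi_r,P^\perp\psi_{r'}\rangle=\langle\psi_r,X^\top FX\psi_{r'}\rangle .
\]

Now condition only on $\mathcal F_t$ and $W^\perp$. By Lemma~\ref{lem:cond}, the matrix $X^\top FX$ has mean $D^{-1}\operatorname{tr}(F)\,\Gamma$. When $\|W^\perp\|\le3$, its entries in an orthonormal basis of $V_t$ have variance $O(1/D)$. There are at most $(2q+2)^2$ such entries. Moreover, the semicircle law gives
\[
\frac{\operatorname{tr}F}{D}=rr'\int f_rf_{r'}\,d\mu+o_P(1)=\frac{rr'}{1-rr'}+o_P(1).
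\]
Hence $X^\top FX=\frac{rr'}{1-rr'}\Gamma+o_P(1)$ in operator norm. Because this holds in operator norm, the dependence of $\psi_r$ on $X$ is harmless, and we obtain
\[
(1-rr')\langle\psi_r,P^\perp\psi_{r'}\rangle=rr'\langle\psi_r,\Gamma\psi_{r'}\rangle+o_P(1).
\]
Since $P^\perp+\Gamma=\frac1m\sum_iP_{Q_{i,t}}^\perp$, this rearranges to
\[
\langle\psi_r,P^\perp\psi_{r'}\rangle=\frac1m\sum_{i=1}^m\big\langle r\psi_r,\,P_{Q_{i,t}}^\perp\,r'\psi_{r'}\big\rangle+o_P(1).
\]
Bilinearity now gives~\eqref{eq:identity}.

\subsubsection{Induction over time}

Fix $0\le t\le q$, and let $s_i\le t$ be the last time at which summand $i$ was queried. To the summands that have not been queried, assign distinct non-positive values $s_i$. In both cases $Q_{i,t}\subseteq V_{s_i-1}$.

The $s_i$ are distinct integers that do not exceed $t$. The $j$-th largest of the numbers $s_i-1$ is therefore at most $t-j$. By~\eqref{eq:identity} and monotonicity,
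\begin{equation}\label{eq:renewal}
\delta_t(f)\ge\frac1m\sum_{j=1}^m\delta_{t-j}(\mathcal Sf)-o_P(1)\qquad\text{for }f\in\mathcal R .
\end{equation}

We prove~\eqref{eq:claim} for all $f\in\mathcal R$ by induction on $t$. For $t<0$, it follows from~\eqref{eq:iso}. For $t\ge0$, the inductive hypothesis and~\eqref{eq:renewal} give
\[
\delta_t(f)\ge\sum_{k\ge0}\hat f_{k+1}^2\,\frac1m\sum_{j=1}^m\Prob(J_k>t-j)-o_P(1)
=\sum_{k\ge0}\hat f_{k+1}^2\,\Prob(J_{k+1}>t)-o_P(1).
\]
This is~\eqref{eq:claim}, because $\Prob(J_0>t)=0$.

Finally, $\mathcal R$ is dense in $L^2(\mu)$. Indeed, if $f$ is orthogonal to $\mathcal R$, then the power series $\sum_k\hat f_kr^k$ vanishes on an interval. For a regular $f$ and any $g\in\mathcal R$, relation~\eqref{eq:iso} gives
\[
|\delta_t(f)^{1/2}-\delta_t(g)^{1/2}|\le\|f-g\|_\mu+o_P(1).
\]
The square root of the sum in~\eqref{eq:claim} is also $1$-Lipschitz in $L^2(\mu)$. Hence~\eqref{eq:claim} extends to all regular $f$.

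\subsection{Proof of Theorem~\ref{thm:lower}}

We first apply Theorem~\ref{thm:sum} to resolvents and to thresholds, and then embed the Gaussian matrices in positive semidefinite summands. Theorem~\ref{thm:sum} holds for every sequence of algorithms indexed by $D$, so all the limits below are uniform over algorithms.

\subsubsection{Resolvents and thresholds}

\begin{lemma}\label{lem:res}
Let $\zeta=r+1/r$, where $r\in\C$ and $|r|=e^{-\tau}<1$. Let $f(x)$ be either $(\zeta-x)^{-1}$ or $(\zeta^2-x^2)^{-1}$. With probability tending to one, the complex output of any algorithm with $q$ queries satisfies
\[
\|y-f(W)v\|\ge\tfrac12e^{-2\tau(q/m+1)}\,\|f(W)v\| .
\]
Moreover, $\tau\le|\Im\zeta|$ if $|\Re\zeta|\le1$, and $\tau\le\sqrt{\zeta-2}$ if $\zeta>2$.
\end{lemma}

\begin{proof}
We have $(\zeta-x)^{-1}=\sum_kr^{k+1}U_k(x)$, and $(\zeta^2-x^2)^{-1}$ is $1/\zeta$ times the even part of this series. In either case, the indices $k>2q/m$ carry at least a fraction $e^{-2\tau(2q/m+2)}$ of $\|f\|_\mu^2$. For these indices $\Prob(J_k>q)\ge\frac12$, since $J_k$ is symmetric about $k(m+1)/2>q$. The first claim follows by applying~\eqref{eq:dist} to the real and imaginary parts.

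Writing $r=e^{-\tau+\ii\phi}$, we have $\zeta=2\cosh\tau\cos\phi-2\ii\sinh\tau\sin\phi$. If $|\Re\zeta|\le1$, then $|\sin\phi|\ge\frac12$, so $\tau\le\sinh\tau\le|\Im\zeta|$. If $\zeta>2$, then $\zeta=2\cosh\tau\ge2+\tau^2$.
\end{proof}

\begin{lemma}\label{lem:step}
There are universal constants $\alpha,g_0,\eps_0\in(0,1)$ with the following property. Let $|a|\le1$, $0<g\le g_0$ and $K=\lfloor\alpha/g\rfloor$. There is a polynomial $p$ of degree less than $K$ such that, for $u=p(W)v/\|p(W)v\|$ and any algorithm with $2mK$ queries, the following event has probability tending to zero:
\[
\|y-h(W)u\|\le\eps_0
\]
for some $h:\R\to[0,1]$ that equals one on $I_+=[a+g,a+2g]$ and zero on $I_-=[a-2g,a-g]$.
\end{lemma}

\begin{proof}
We take $g_0$ small enough that $K\ge2$ and $I_\pm\subset[-\frac32,\frac32]$. On this interval, $|U_k'|\le C(k+1)$ and the semicircle density $\varrho$ is bounded below.

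The identity $U_k(a)^2-aU_k(a)U_{k-1}(a)+U_{k-1}(a)^2=1$ gives $U_k(a)^2+U_{k-1}(a)^2\ge\frac23$. Hence $\Lambda=\sum_{k<K}U_k(a)^2\ge K/5$. Define
\[
p=\Lambda^{-1/2}\sum_{k<K}U_k(a)\,U_k .
\]
Then $\|p\|_\mu=1$ and $p(a)\ge\sqrt{K/5}$. By the Cauchy--Schwarz inequality, $|p'|\le CK^{3/2}$ on $[-\frac32,\frac32]$. For small $\alpha$, it follows that $p\ge\sqrt K/3$ on $I_+$.

We test $y$ against $\varphi(W)v$, where $\varphi$ equals $\pm1/\varrho$ on $I_\pm$ and zero elsewhere. This function satisfies $\|\varphi\|_\mu^2\le Cg$ and
\[
|\hat\varphi_k|=\Big|\int_{I_+}U_k\,dx-\int_{I_-}U_k\,dx\Big|\le C(k+1)g^2 .
\]
The product $h\varphi$ equals $\varphi\mathbf 1_{I_+}$ for every admissible $h$. On the event in the statement, \eqref{eq:iso} therefore gives
\begin{equation}\label{eq:low}
\langle y,\varphi(W)v\rangle\ge\int_{I_+}p\,dx-\eps_0\|\varphi\|_\mu-o_P(1)\ge\tfrac13g\sqrt K-C\eps_0\sqrt g-o_P(1).
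\end{equation}

On the same event $\|y\|\le2$. For $k\ge8K$, Hoeffding's inequality gives $\Prob(J_k\le2mK)\le e^{-k/8}\le e^{-K}$. Thus~\eqref{eq:overlap} yields
\begin{equation}\label{eq:up}
\langle y,\varphi(W)v\rangle^2\le C\big(K^3g^4+e^{-K}g\big)+o_P(1).
\end{equation}
Suppose that the probability of the event does not tend to zero. Then~\eqref{eq:low} and~\eqref{eq:up} imply that
\[
\sqrt{Kg}\le C\big(\eps_0+(Kg)^{3/2}+e^{-K/2}\big).
\]
Since $Kg\in[\alpha/2,\alpha]$, this is false once we choose $\alpha$ small, and then $\eps_0$ and $g_0$ small.
\end{proof}

\subsubsection{The hard instance}

For part (a), let $\lambda$ be the threshold. For part (b), set $\lambda=\sigma^2$. In both cases $0\le\lambda\le\ell/4$.

The space is a direct sum of $G$ blocks of dimension $D$, padded with zero coordinates if necessary. Each block has its own $m$ summands, which vanish on the other blocks and are built from independent GOE matrices. The remaining $n-Gm$ summands are zero.

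\paragraph{Case 1: $9n\lambda>\ell$.}
Take $G=\min\{n,\lfloor\ell/(4\lambda)\rfloor\}$ and $m=\lfloor n/G\rfloor$, so that $m\asymp n\lambda/\ell$. On each block, set
\[
\Sigma_i=\frac{n\lambda}{m}\Big(I+\frac{W_i}{3}\Big),\qquad\text{so that}\qquad\Sigma=\lambda\Big(I+\frac{W}{3\sqrt m}\Big).
\]

\paragraph{Case 2: $9n\lambda\le\ell$.}
Take $G=n$ and $m=1$. On each block, set
\[
\Sigma_i=\frac\ell9W^2,\qquad\text{so that}\qquad\Sigma=\frac{\ell}{9n}W^2 .
\]

In both cases $Gm\ge n/2$. With probability tending to one, all the GOE matrices have norm at most $3$, and then $0\preceq\Sigma_i\preceq\ell I$ for all $i$.

An algorithm for this instance yields an algorithm for a single block, as follows. Place the given matrices in a uniformly random block, and simulate the other blocks. Each query to a summand requires at most two queries to a GOE matrix. In any run, at most a tenth of the blocks receive more than $10q/G$ queries. Likewise, at most a tenth have squared error above ten times the average over blocks. Consequently, with probability at least $\frac23\cdot\frac45-o(1)$, the algorithm succeeds and the chosen block is of neither kind. We stop the simulation after $20q/G$ queries to the given matrices.

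\subsubsection{The stochastic term}

\paragraph{Part (a).}
On a block, a soft threshold of $\Sigma$ is a function of $W$ of the kind considered in Lemma~\ref{lem:step}. In Case 1, the parameters are $a=0$ and $g=3\gamma\sqrt m$. In Case 2, they are $a=3\sqrt{n\lambda/\ell}\le1$ and $g=a\gamma$; here $a-2g\ge0$ because $\gamma\le\frac12$. Either way, $g\asymp\gamma\sqrt{n\lambda/\ell}$. Thus $g\le g_0$ whenever $\gamma\sqrt\lambda\le c_1\sqrt{\ell/n}$, for a small universal constant $c_1$.

Give the algorithm the unit vector $G^{-1/2}(u_1,\dots,u_G)$, where $u_j$ is the vector of Lemma~\ref{lem:step} for block $j$. The single-block algorithm computes its own $u_j$ with at most $mK$ queries. After rescaling by $\sqrt G$, its error is at most $\sqrt{10}\,\eps$ with probability bounded away from zero. If $\sqrt{10}\,\eps\le\eps_0$, Lemma~\ref{lem:step} forces $20q/G>mK$. Therefore
\[
q\gtrsim nK\asymp\frac1\gamma\sqrt{\frac{n\ell}{\lambda}} .
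\]

\paragraph{Part (b).}
Suppose that $\Delta\le c_1\sqrt{\ell/n}$, and take $b=G^{-1/2}(v,\dots,v)$.

In Case 1, each block of $x^*$ is a multiple of $(\zeta I-W)^{-1}v$, where $\zeta=3\sqrt m\,(z-\sigma^2)/\sigma^2$. For small $c_1$ we have $\Delta\le|\sigma|$, and hence
\[
|\zeta|\le9\sqrt m\,\Delta/|\sigma|\lesssim\Delta\sqrt{n/\ell}.
\]
In Case 2, each block is a multiple of $(\zeta^2I-W^2)^{-1}v$, where $\zeta=3\sqrt{n/\ell}\,w$. In both cases $\zeta$ is not real, and $|\Re\zeta|\le1$ for small $c_1$. Lemma~\ref{lem:res} applies with $\tau\le C\Delta\sqrt{n/\ell}\le1$.

By~\eqref{eq:iso}, the blocks of $x^*$ have the same norm up to factors $1+o_P(1)$. The single-block algorithm thus has relative error at most $4\eps$ with probability bounded away from zero. It follows that
\[
8\eps\ge\exp\Big(-2\tau\Big(\frac{20q}{Gm}+1\Big)\Big).
\]
For small $\eps$, this gives $q\gtrsim(n/\tau)\log(1/\eps)\gtrsim(\sqrt{n\ell}/\Delta)\log(1/\eps)$.

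\subsubsection{The linear term}

In the regimes just treated, the stochastic term exceeds $n$. Outside them it is $O(n)$. It therefore remains to show that $q\gtrsim n$ when $\eps\le1/(5n)$. Distinguishing $\xi=0$ from a vector $\xi\in\{0,1\}^n$ with exactly one non-zero entry takes $\Omega(n)$ queries, and we reduce from this problem.

For part (b), take $d=1$, $b=1$ and $\Sigma_i=\ell\xi_i$. The two possible solutions are $-1/z$ and $1/(\ell/n-z)$. Their distance is at least $1/(2n)$ times the larger of their moduli, so the output distinguishes them.

For part (a), at least one query is needed, so we may assume that $n\ge4$. Take $d=2$, $v=e_2$ and $\Sigma_i=2\lambda(e_1+\xi_ie_2)(e_1+\xi_ie_2)^\top$. In both cases, one eigenvalue of $\Sigma$ is at least $2\lambda$ and the other is at most $\lambda/2$. If $\xi=0$, the projection of $v$ is zero. Otherwise, the unit top eigenvector $(u_1,u_2)$ is non-negative and has eigenvalue at most $4\lambda$. The second row of the eigenvalue equation gives $2u_2\ge(u_1+u_2)/n\ge1/n$. The projection of $v$ then has norm $u_2\ge1/(2n)$, and the output again distinguishes the two cases. This completes the proof of Theorem~\ref{thm:lower}.

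\subsection{Proof of Corollary~\ref{cor:opt}}\label{sec:proof-opt}

We use Lemma~\ref{lem:res} with $m=n$. Each oracle call is simulated by at most two queries.

For part (a), let $\zeta=2+12\sqrt n/\kappa\le3$ and $H_i=\frac16(\zeta I/\sqrt n-W_i)$. The average of these matrices is $(\zeta I-W)/(6\sqrt n)$. With probability tending to one, $\|H_i\|\le1$ for all $i$ and the average is at least $I/\kappa$. The minimizer is a multiple of $(\zeta I-W)^{-1}v$, and $\tau\le(12\sqrt n/\kappa)^{1/2}\le1$.

For part (b), let $H_i=W_i/3$, with average $H=W/(3\sqrt n)$. The saddle point satisfies $(I/\kappa+\ii H)(x-\ii y)=v$. Hence $x-\ii y$ is a multiple of $(\zeta I-W)^{-1}v$ with $\zeta=3\ii\sqrt n/\kappa$, and $\tau\le3\sqrt n/\kappa\le1$.

In both cases the lemma gives $q\gtrsim(n/\tau)\log(1/\eps)$, which is the stated bound.

\section{Discussion}

We have determined, up to logarithmic factors, the finite-sum query complexity of principal component projection and of shifted linear systems. A single scale, $\sqrt{\ell/n}$, governs both the upper and the lower bounds. Polylogarithmically many passes resolve the singular values of the data at this scale. Each further halving of the resolution doubles the number of passes, and no algorithm in the query model avoids this cost.

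Several questions remain. Our upper bounds have more logarithmic factors than our lower bounds. The lower bounds are proved in the limit of large dimension, and we have not determined how large the dimension must be. Finally, Theorem~\ref{thm:sum} applies to general matrix functions, whereas our algorithm pays at least one pass for each pole of a rational approximation. It would be interesting to know whether this cost is necessary for functions with many separate singularities.

\begin{thebibliography}{99}
\bibitem{AB} A.~Agarwal and L.~Bottou. A lower bound for the optimization of finite sums. In \emph{ICML}, 2015.
\bibitem{AM} A.~Alacaoglu and Y.~Malitsky. Stochastic variance reduction for variational inequality methods. In \emph{COLT}, 2022.
\bibitem{KatX} Z.~Allen-Zhu. Katyusha X: Simple momentum method for stochastic sum-of-nonconvex optimization. In \emph{ICML}, 2018.
\bibitem{AL} Z.~Allen-Zhu and Y.~Li. Faster principal component regression and stable matrix Chebyshev approximation. In \emph{ICML}, 2017.
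\bibitem{AGZ} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{AS} Y.~Arjevani and O.~Shamir. Dimension-free iteration complexity of finite sum optimization problems. In \emph{NeurIPS}, 2016.
\bibitem{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
\bibitem{CJST} Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian. Variance reduction for matrix games. In \emph{NeurIPS}, 2019.
\bibitem{CDLLN} S.~Chewi, J.~de Dios Pont, J.~Li, C.~Lu, and S.~Narayanan. Query lower bounds for log-concave sampling. In \emph{FOCS}, 2023.
\bibitem{CMM} M.~B. Cohen, C.~Musco, and C.~Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In \emph{SODA}, 2017.
\bibitem{DMY} M.~Derezi\'nski, C.~Musco, and J.~Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. In \emph{SODA}, 2025.
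\bibitem{EVO} Y.~A. Erlangga, C.~Vuik, and C.~W. Oosterlee. On a class of preconditioners for solving the Helmholtz equation. \emph{Applied Numerical Mathematics}, 50:409--425, 2004.
\bibitem{FGKS} R.~Frostig, R.~Ge, S.~M. Kakade, and A.~Sidford. Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. In \emph{ICML}, 2015.
\bibitem{FMMS} R.~Frostig, C.~Musco, C.~Musco, and A.~Sidford. Principal component projection without principal component analysis. In \emph{ICML}, 2016.
\bibitem{GHJ} D.~Garber, E.~Hazan, C.~Jin, S.~M. Kakade, C.~Musco, P.~Netrapalli, and A.~Sidford. Faster eigenvector computation via shift-and-invert preconditioning. In \emph{ICML}, 2016.
\bibitem{HXZ} Y.~Han, G.~Xie, and Z.~Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. \emph{Journal of Machine Learning Research}, 25, 2024.
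\bibitem{JS} Y.~Jin and A.~Sidford. Principal component projection and regression in nearly linear time through asymmetric SVRG. In \emph{NeurIPS}, 2019. arXiv:1910.06517.
\bibitem{JZ} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NeurIPS}, 2013.
\bibitem{KLMMS} M.~Kapralov, Y.~T. Lee, C.~Musco, C.~Musco, and A.~Sidford. Single pass spectral sparsification in dynamic streams. In \emph{FOCS}, 2014.
\bibitem{LZ} G.~Lan and Y.~Zhou. An optimal randomized incremental gradient method. \emph{Mathematical Programming}, 171:167--215, 2018.
\bibitem{LMH} H.~Lin, J.~Mairal, and Z.~Harchaoui. A universal catalyst for first-order optimization. In \emph{NeurIPS}, 2015.
\bibitem{MA} L.~Mor-Yosef and H.~Avron. Sketching for principal component regression. \emph{SIAM Journal on Matrix Analysis and Applications}, 40(2), 2019.
\bibitem{MLWBJ} W.~Mou, C.~J. Li, M.~J. Wainwright, P.~L. Bartlett, and M.~I. Jordan. On linear stochastic approximation: Fine-grained Polyak--Ruppert and non-asymptotic concentration. In \emph{COLT}, 2020.
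\bibitem{MMS} C.~Musco, C.~Musco, and A.~Sidford. Stability of the Lanczos method for matrix function approximation. In \emph{SODA}, 2018.
\bibitem{Newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Mathematical Journal}, 11:11--14, 1964.
\bibitem{PB} B.~Palaniappan and F.~Bach. Stochastic variance reduction methods for saddle-point problems. In \emph{NeurIPS}, 2016.
\bibitem{SER} M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.
\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016.
\bibitem{ZG} D.~Zhou and Q.~Gu. Lower bounds for smooth nonconvex finite-sum optimization. In \emph{ICML}, 2019.
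\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Let $M=\lceil\log_2(3/\gamma)\rceil$, and define
\[
\Pi(u)=\prod_{j=0}^M(2^{-j}+u)^\nu,\qquad
\beta(u)=\frac{\Pi(-u)}{\Pi(u)},\qquad
\Phi(u)=\frac{\Pi(u)}{\Pi(u)+\Pi(-u)}=\frac1{1+\beta(u)} .
\]
Since $\nu$ is even, $\Phi$ maps $\R$ into $[0,1]$. It also satisfies $\Phi(-u)=1-\Phi(u)$. We substitute $u=(t-\lambda)/(t+\lambda)$ and write $\tilde h(t)=\Phi(u)$.

\paragraph{Approximation error:}
If $t\ge0$ and $|t-\lambda|\ge\gamma\lambda$, then $2^{-M}\le\gamma/3\le|u|\le1$. For each $j$, the ratio $\big|2^{-j}-|u|\big|/(2^{-j}+|u|)$ is at most one. At least one of these ratios is at most $\frac13$. For $t\le\lambda$, the ratio with $j=0$ equals $t/\lambda$. Therefore
\begin{align*}
1-\tilde h(t)&\le3^{-\nu}&&\text{for }t\ge(1+\gamma)\lambda,\\
\tilde h(t)&\le\min\{3^{-\nu},(t/\lambda)^\nu\}\le3^{-\nu/2}\,t/\lambda&&\text{for }t\le(1-\gamma)\lambda .
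\end{align*}
Let $h$ be the soft threshold that agrees with $\tilde h$ when $|t-\lambda|<\gamma\lambda$. The two bounds show that $|\tilde h(t)-h(t)|/t\le2\cdot3^{-\nu/2}/(t+\lambda)$ for all $t>0$. It remains to expand $\tilde h(t)/t$ in partial fractions.

\paragraph{Poles and residues:}
The denominator of $\Phi$ has degree $2R$, where $R=\nu(M+1)/2$. For real $c$,
\[
\beta(\ii c)=e^{-\ii\Theta(c)},\qquad\text{where }\Theta(c)=2\nu\sum_{j=0}^M\arctan(2^jc).
\]
The function $\Theta$ is odd, and it increases from $-2R\pi$ to $2R\pi$. Thus $\beta=-1$ at $2R$ distinct points $\pm\ii c_1,\dots,\pm\ii c_R$ with $c_l>0$. These are all the poles of $\Phi$, and they are simple. From $\pi\le\Theta(c_l)\le4\nu2^Mc_l$ and $2^M\le6/\gamma$, we get $c_l\ge\gamma/(8\nu)$.

Logarithmic differentiation gives
\[
\beta'(\pm\ii c_l)=\nu\sum_{j=0}^M\frac{2\cdot2^{-j}}{4^{-j}+c_l^2}>0 .
\]
The poles $\pm\ii c_l$ therefore have a common residue $a_l>0$. Since $\Phi(\infty)=\frac12$, for real $u$ we have
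\[
\Phi(u)=\frac12+\sum_{l=1}^R\frac{2a_lu}{u^2+c_l^2}=\frac12+\Re\sum_{l=1}^R\frac{2a_l}{u-\ii c_l}.
\]
Evaluating at $u=c_l$ and using $\Phi\le1$ shows that $2a_l\le c_l$. Each term $2a_l/(u-\ii c_l)$ thus has modulus at most one.

\paragraph{Returning to the variable $t$:}
With $z_l=\lambda(1+\ii c_l)/(1-\ii c_l)$ and $b_l=2a_l/(1-\ii c_l)$, we have
\[
\frac{2a_l}{u-\ii c_l}=b_l\,\frac{t+\lambda}{t-z_l}.
\]
Here $|z_l|=\lambda$ and $\Im\sqrt{z_l}=\sqrt\lambda\,c_l/\sqrt{1+c_l^2}\ge\gamma\sqrt\lambda/(9\nu)$. Subtracting $\tilde h(0)=0$ and dividing by $t$ gives
\[
\frac{\tilde h(t)}{t}=\Re\sum_{l=1}^R\frac{\alpha_l}{t-z_l},\qquad\text{where }\alpha_l=b_l\Big(1+\frac\lambda{z_l}\Big).
\]
Since $|\alpha_l|\le2|b_l|$, each term has modulus at most $2/(t+\lambda)$, as required.

\section{Proof of Lemma~\ref{lem:cond}}\label{app:cond}

Write $Q_i=Q_{i,t}$. We first show by induction on $t$ that, given $\mathcal F_t$, the compressions $P_{Q_i}^\perp W_iP_{Q_i}^\perp$ are independent GOE matrices on the spaces $Q_i^\perp$, with off-diagonal variance $1/D$. For a single matrix, this conditioning argument appears in~\cite{SER}.

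The claim is clear at $t=0$. The next query $(i,x)$ is $\mathcal F_t$-measurable, and so is $W_iP_{Q_i}$. If $x\in Q_i$, the answer reveals nothing new. Otherwise, let $u$ be the unit vector along $P_{Q_i}^\perp x$. By symmetry of $W_i$, the vector $P_{Q_i}W_iu$ is already known, so the answer reveals exactly $P_{Q_i}^\perp W_iu$. In an orthonormal basis of $Q_i^\perp$ that starts with $u$, this is the first column of the $i$-th compression. By rotation invariance, it is independent of the remaining principal submatrix and of the other compressions. This completes the induction.

The subspace $V_t$ contains both $Q_i$ and $W_iQ_i$. Hence $P^\perp W_iP_{Q_i}=0$, and
\[
W^\perp=\frac1{\sqrt m}\sum_iP^\perp W_iP^\perp,\qquad X=\frac1{\sqrt m}\sum_iP^\perp W_i(P-P_{Q_i}).
\]
For each $i$, the two terms are a diagonal block and an off-diagonal block of the $i$-th compression. They are therefore independent. The first is a GOE matrix on $V_t^\perp$, and the second has independent $\mathcal N(0,(P-P_{Q_i})/D)$ rows. Summing over $i$ proves the lemma.

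\section{Proof of Corollary~\ref{cor:data}}\label{app:data}

Part (a) is Theorem~\ref{thm:pcp} applied to Example~\ref{ex:data}, since $\ell/\lambda=\sr\cdot\kappa$. For part (b), let $N=\Sigma+\lambda I$. The ridge leverage scores $a_i^\top N^{-1}a_i$ sum to $d_\lambda$.

\paragraph{Preprocessing:}
The following construction is standard~\cite{CMM,KLMMS}. Suppose that we have probabilities $p_i\ge a_i^\top N^{-1}a_i/(Cd_\lambda)$. The matrices $N^{-1/2}a_ia_i^\top N^{-1/2}/p_i$ have norm at most $Ck$, and their mean is at most $I$. By the matrix Bernstein inequality~\cite{Tropp}, a rescaled sample $\tilde A$ of $\Ot(k)$ rows satisfies, with high probability,
\[
\tfrac12N\preceq\tilde N\preceq\tfrac32N,\qquad\text{where }\tilde N=\tilde A^\top\tilde A+\lambda I .
\]
We compute $(\tilde A\tilde A^\top+\lambda I)^{-1}$ in time $\Ot(dk^{\omega-1})$. The Woodbury identity then applies $\tilde N^{-1}$ to a vector in time $\Ot(dk)$.

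Next, write $\tilde N=F^\top F$, where $F$ stacks $\tilde A$ and $\sqrt\lambda I$. We have $a_i^\top\tilde N^{-1}a_i=\|F\tilde N^{-1}a_i\|^2$. A Gaussian projection of logarithmic dimension estimates all these norms within a constant factor, in time $\Ot(Z)$. Halving the regularization changes each score by at most a factor of two, so the estimates give valid probabilities at half the regularization level.

We start at the smallest level $2^j\lambda\ge\|A\|_F^2$, where $\tilde N=2^j\lambda I$ is valid, and halve until we reach $\lambda$. The effective dimension at each level is at most $d_\lambda$. With probability at least $0.9$, we obtain $(p_i)$ and $\tilde N$ in total time $\Ot(Z+dk^{\omega-1})$.

\paragraph{Solving the shifted systems:}
Let $B=\frac23\tilde N$, so that $\frac13N\preceq B\preceq N$. Let $\Sh$ be the average of $\Theta(k)$ independent copies of $a_ia_i^\top/p_i$, with $i$ drawn from $(p_i)$. One step of~\eqref{eq:inner} takes time $\Ot(dk)$, and
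\[
\E\|(\Sh-\Sigma)x\|_{B^{-1}}^2\lesssim\frac1k\sum_i\frac{a_i^\top B^{-1}a_i}{p_i}\,|a_i^\top x|^2\lesssim\|x\|_\Sigma^2 .
\]
For each shift of Lemma~\ref{lem:filter}, take $\Delta_0=\max\{\Delta,\sqrt{\lambda dk/Z}\}$. Then $|w_0|^2\in[\lambda,2\lambda]$, so $B\preceq\Sigma+|w_0|^2I\preceq6B$. Lemma~\ref{lem:inner} applies at $w_0$ with $L=O(1)$ and $s^2\ge dk/(2Z)$. One solve therefore takes time $\Ot(Z)$.

Lemma~\ref{lem:outer} needs $\Ot(\Delta_0/\Delta)=\Ot\big(1+\gamma^{-1}\sqrt{dk/Z}\big)$ solves per shift. Passing between the norms involved changes the required accuracy by a factor polynomial in $\kappa$, which affects only the logarithms. Combining the solutions as in the proof of Theorem~\ref{thm:pcp} gives part (b).

\end{document}
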